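# A short proof of linear convergence for a projection algorithm in sparse signal reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Wang proposed a projection algorithm without line search for the basis pursuit denoising problem. We give a short, self-contained proof that, for all the parameters and starting points they allow, the algorithm either stops at a solution or converges Q-linearly to one in the split variables. The reconstructed signals then converge R-linearly. Nothing is assumed about the sensing matrix, uniqueness of the solution or strict complementarity. The proof uses neither Hoffman's lemma nor a polyhedral error bound. The required estimate follows from Fejér monotonicity and the minimum of one continuous function on a compact set.

**Mathematics Subject Classifications.** 65K15, 90C33, 90C25.

**Keywords.** Compressive sensing, projection-type algorithm, Fejér monotonicity, global convergence, Q-linear convergence.

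## 1. Introduction

In compressive sensing, a sparse signal is estimated from measurements $y\in\mathbb R^m$ taken through a matrix $A\in\mathbb R^{m\times n}$. A common estimator is a solution of the basis pursuit denoising problem

$$
\min_{x\in\mathbb R^n}\ \varphi(x):=\tfrac12\|Ax-y\|^2+\rho\|x\|_1, \tag{1.1}
$$

where $\rho>0$. Throughout, $A$ and $y$ are arbitrary, so (1.1) may have many solutions.

Figueiredo et al. [5] treated (1.1) as a quadratic program over the nonnegative orthant. For this program, Feng and Wang [4] introduced a projection algorithm with a fixed step size $\beta$ and a parameter $t\in[0,1]$. The case $t=0$ is the subgradient extragradient method of Censor et al. [3]. The main results of [4], Theorems 3.1–3.3, state that the iterates $w^k$ converge to a solution $\hat w$ and do so linearly. The rate rests on the inequality

$$
\|w^k-\hat w\|\le\tau\|r(w^k)\|, \tag{1.2}
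$$

where $r$ is the projection residual. In [4, (3.11)], this inequality is attributed to the convergence of the iterates, and $\tau$ is not specified. Convergence alone does not imply it, and the error bound in [4, Lemma 3.3] contains a square-root term. A complete proof must therefore establish (1.2).

The shortest route to (1.2) that we know from the literature has three steps.

1. Prove Hoffman's lemma on linear inequalities [6].
2. Apply it on the polyhedral pieces of $r$, treating separately those that contain no solution. This bounds the distance to the solution set locally by a multiple of $\|r\|$ and gives the error bound of Robinson [10] and Luo and Tseng [8].
3. Compare the distance to the solution set with the distance to the limit $\hat w$; see, e.g., [2, Lemma 2.2].

Tseng [12] derived linear rates for extragradient-type methods from this error bound. Van Treek et al. [13, Theorems 2 and 4] give a recent concise account of steps 2 and 3 for piecewise linear averaged operators.

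We replace all three steps by one observation. Near $\hat w$, the residual is positively homogeneous in the displacement from $\hat w$. Since the iterates never move away from any solution, the error $w^k-\hat w$ eventually makes an angle of at least $60^\circ$ with every direction in which the residual vanishes. The unit vectors with this property form a compact set, and (1.2) follows. We also reduce the long computation in [4, Lemma 3.2] to two short estimates and an identity.

The ingredients have precedents. The closest argument we know is that of Lins [7, Theorem 4.2], who used local homogeneity and compactness to show that convergent orbits of nonexpansive piecewise affine maps converge R-linearly. Yang and Yuan [14, Theorem 2.2] use a related principle for continuous homogeneous maps. Both results need a continuous iteration map, which the present algorithm does not have in general (Remark 3.1). We apply homogeneity to the residual instead, and obtain a contraction at every step. The fact that Fejér monotonicity restricts the directions of approach to the limit is studied by Bauschke et al. [1]. Our one-step estimate follows the pattern of the analyses of Solodov and Svaiter [11] and Nemirovski [9]. None of these results is used in the proofs.

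Section 2 recalls the formulation and the algorithm, Sect. 3 proves convergence and the linear rate, and Sect. 4 concludes. The algorithm is unchanged, so we refer to [4] for numerical experiments.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Inequalities, minima and the positive part $v_+$ of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. The projection onto a nonempty closed convex set $K$ is $P_K$; recall that it is nonexpansive.

## 2. Formulation and algorithm

For $w=(\mu;\nu)\in\mathbb R^{2n}$, consider the convex program

$$
\min_{w\ge0}\ f(w):=\tfrac12\|A(\mu-\nu)-y\|^2+\rho\langle\mathbf 1,w\rangle. \tag{2.1}
$$

The gradient of $f$ is $F(w)=Mw-p$, where

$$
M=(A,-A)^\top(A,-A),\qquad p=(A,-A)^\top y-\rho\mathbf 1.
$$

The matrix $M$ is positive semidefinite. The solution set $\Omega^*$ of (2.1) consists of the points $w^*\ge0$ such that

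$$
\langle F(w^*),w-w^*\rangle\ge0\quad\text{for all }w\ge0. \tag{2.2}
$$

For $\beta>0$, the projection residual is the continuous map

$$
r(w):=w-(w-\beta F(w))_+=\min\{w,\beta F(w)\}. \tag{2.3}
$$

**Proposition 2.1.** *The set $\Omega^*$ is nonempty and equals $\{w: r(w)=0\}$. If $(\mu;\nu)\in\Omega^*$, then $\mu-\nu$ solves (1.1).*

*Proof.* For $w^*\ge0$, condition (2.2) says that $F(w^*)\ge0$ and $\langle F(w^*),w^*\rangle=0$. Hence $\Omega^*$ is the zero set of $r$. For $w\ge0$ we have $f(w)\ge\varphi(\mu-\nu)$, with equality when $w=(x_+;(-x)_+)$ for some $x$. Since $\varphi$ is continuous and coercive, both problems attain the same minimum value, and the remaining claims follow. □

**Algorithm 2.1** ([4, Algorithm 3.1]).

*Step 0.* Choose $\beta>0$ with $\beta\|M\|<1$, $t\in[0,1]$ and $w^0\in\mathbb R^{2n}$. Set $k=0$.

*Step 1.* Put $z^k=(w^k-\beta F(w^k))_+$. If $r(w^k)=w^k-z^k$ is zero, stop.

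*Step 2.* Put

$$
a^k=w^k-\beta F(w^k)-z^k,\qquad H_k=\{w:\langle a^k,w-z^k\rangle\le0\},
$$

$$
w^{k+1}=P_{H_k}\big(w^k-ta^k-\beta F(z^k)\big). \tag{2.4}
$$

*Step 3.* Increase $k$ by one and return to Step 1.

The search direction $d$ of [4] is $(t/\beta)a^k+F(z^k)$. The signal estimate associated with $w^k=(\mu^k;\nu^k)$ is $x^k=\mu^k-\nu^k$.

By construction, $a^k\le0$ and $\langle a^k,z^k\rangle=0$, so $H_k$ contains the nonnegative orthant. The projection $P_{H_k}$ is the identity if $a^k=0$, and otherwise

$$
P_{H_k}(v)=v-\frac{\langle a^k,v-z^k\rangle_+}{\|a^k\|^2}\,a^k. \tag{2.5}
$$

## 3. Convergence

In this section, $\{w^k\}$ is generated by Algorithm 2.1 with any choice allowed in Step 0, and

$$
\theta:=1-\beta^2\|M\|^2\in(0,1].
$$

**Lemma 3.1.** *For every $w^*\in\Omega^*$, each step of the algorithm satisfies*

$$
\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\theta\|r(w^k)\|^2. \tag{3.1}
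$$

*Proof.* Drop the index $k$ and write $w'=w^{k+1}$. By (2.4), (2.5) and $t\ge0$, we have $w-w'=\beta F(z)+\lambda a$ for some $\lambda\ge0$. Now $\langle a,z-w^*\rangle\ge0$ because $w^*\in H$. Also, positive semidefiniteness of $M$ and (2.2) give $\langle F(z),z-w^*\rangle\ge\langle F(w^*),z-w^*\rangle\ge0$. Thus

$$
\langle w-w',z-w^*\rangle\ge0. \tag{3.2}
$$

Since $w=z+a+\beta F(w)$, the point projected in (2.4) is $z+(1-t)a+\beta M(w-z)$. Since $t\le1$, we have $P_H(z+(1-t)a)=z$. Nonexpansiveness of $P_H$ therefore gives

$$
\|w'-z\|\le\beta\|M\|\,\|w-z\|. \tag{3.3}
$$

Expanding the two squares on the left about $z$, and then using (3.2) and (3.3), we obtain

$$
\begin{aligned}
\|w-w^*\|^2-\|w'-w^*\|^2&=\|w-z\|^2-\|w'-z\|^2+2\langle w-w',z-w^*\rangle\\
&\ge\theta\|w-z\|^2. \qquad\square
\end{aligned}
$$

In particular, $\|w^k-w^*\|$ is nonincreasing for each $w^*\in\Omega^*$. This property is called Fejér monotonicity, and it yields convergence by the classical argument.

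**Theorem 3.1.** *If Algorithm 2.1 does not stop, then $\{w^k\}$ converges to a point $\hat w=(\hat\mu;\hat\nu)\in\Omega^*$.*

*Proof.* By (3.1), the sequence is bounded and $\sum_k\|r(w^k)\|^2<\infty$. It thus has a cluster point $\hat w$, and $r(\hat w)=0$, so $\hat w\in\Omega^*$. The sequence $\|w^k-\hat w\|$ is nonincreasing and has a subsequence tending to zero. Hence it tends to zero. □

**Theorem 3.2.** *Either Algorithm 2.1 stops with $x^k$ solving (1.1), or $\{x^k\}$ converges to the solution $\hat x=\hat\mu-\hat\nu$ of (1.1).*

*Proof.* Combine Proposition 2.1 with Theorem 3.1 and the bound $\|x^k-\hat x\|\le\sqrt2\,\|w^k-\hat w\|$. □

The next lemma takes the place of the error bound theory.

**Lemma 3.2.** *There is a constant $c\in(0,1)$, depending only on $A$ and $\beta$, with the following property. If Algorithm 2.1 does not stop and $\hat w$ is its limit, then*

$$
\|r(w^k)\|\ge c\,\|w^k-\hat w\|\quad\text{for all sufficiently large }k. \tag{3.4}
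$$

*Proof.* Since $\min\{\hat w,\beta F(\hat w)\}=0$, each index $i$ falls under exactly one case of the definition

$$
G_i(u):=\begin{cases}
u_i, & F_i(\hat w)>0,\\
\beta(Mu)_i, & \hat w_i>0,\\
\min\{u_i,\beta(Mu)_i\}, & \hat w_i=F_i(\hat w)=0.
\end{cases}
$$

Consider $r_i(\hat w+su)=\min\{\hat w_i+su_i,\ \beta F_i(\hat w)+s\beta(Mu)_i\}$. If one entry is positive at $s=0$, then the other gives the minimum for all small $s$, uniformly over unit vectors $u$. Hence there is $\delta>0$ such that

$$
r(\hat w+su)=s\,G(u)\quad\text{whenever }\|u\|=1\text{ and }0\le s\le\delta. \tag{3.5}
$$

Let

$$
Z=\{v:\|v\|=1,\ G(v)=0\},\qquad
S=\{u:\|u\|=1,\ \|u-v\|\ge1\text{ for all }v\in Z\}.
$$

The set $S$ is compact and disjoint from $Z$, and $G$ is continuous. So there is $c\in(0,1)$ with $\|G(u)\|\ge c$ for all $u\in S$. For given $A$ and $\beta$ there are at most $3^{2n}$ possible maps $G$, so one $c$ serves for all of them.

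For large $k$, write $w^k=\hat w+su$ with $\|u\|=1$ and $0<s\le\delta$. Let $v\in Z$. By (3.5), the point $w^*=\hat w+sv$ lies in $\Omega^*$. The distances $\|w^j-w^*\|$ are nonincreasing in $j$ and tend to $\|\hat w-w^*\|$. Therefore

$$
s\|u-v\|=\|w^k-w^*\|\ge\|\hat w-w^*\|=s.
$$

Thus $u\in S$, and (3.5) gives $\|r(w^k)\|=s\|G(u)\|\ge cs$. □

**Theorem 3.3.** *Suppose that Algorithm 2.1 does not stop, and let $\hat w$ be its limit. Then (1.2) holds for all $k\ge0$ with some $\tau>1$, which may depend on the sequence. With $q=\sqrt{1-\theta/\tau^2}\in(0,1)$, we have*

$$
\|w^{k+1}-\hat w\|\le q\,\|w^k-\hat w\|,\qquad
\|x^k-\hat x\|\le\sqrt2\,q^k\,\|w^0-\hat w\| \tag{3.6}
$$

*for all $k\ge0$. For all sufficiently large $k$, the first inequality also holds with the factor $\sqrt{1-\theta c^2}<1$, which depends only on $A$ and $\beta$.*

*Proof.* By Lemma 3.2, inequality (1.2) holds with $\tau=1/c>1$ for all but finitely many $k$. No $r(w^k)$ is zero, so a larger $\tau$ covers the remaining indices. Taking $w^*=\hat w$ in (3.1) gives

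$$
\|w^{k+1}-\hat w\|^2\le\Big(1-\frac{\theta}{\tau^2}\Big)\|w^k-\hat w\|^2.
$$

This is the first inequality in (3.6). The second follows by iterating it and using $\|x^k-\hat x\|\le\sqrt2\,\|w^k-\hat w\|$. For large $k$, the same computation applies with $1/c$ in place of $\tau$. □

The hypothesis $0<(1-\beta^2\|M\|^2)/\tau^2<1$ of [4, Theorem 3.3] holds automatically for this $\tau$. We have thus obtained that theorem, with the same expression for the rate, without assuming it.

**Remark 3.1.** The map $w^k\mapsto w^{k+1}$ can be discontinuous, so the results of [7,13,14] on continuous iteration maps do not apply to it directly. Take $m=n=1$, $A=1$, $y=0$, $\rho=1$ and $\beta=1/4$. At $w^k=(1;0)$ we have $a^k=0$ and $w^{k+1}=(5/8;-1/8)$. At $w^k=(1;-\varepsilon)$ with small $\varepsilon>0$ we have $a^k=(0;-3\varepsilon/4)$. Then $H_k=\{(\mu;\nu):\nu\ge0\}$, and hence $\nu^{k+1}\ge0$.

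## 4. Conclusion

For $0<\beta\|M\|<1$, $t\in[0,1]$ and any starting point, the algorithm of Feng and Wang either stops at a solution of (2.1) or converges Q-linearly to one. The proof needs only nonexpansiveness of projections, the local form of the residual and compactness.

The argument is short because it bounds the error only along the iterates, which is all that the convergence theorem requires. It does not give an error bound at arbitrary points, nor a closed formula for $c$. For those purposes, Hoffman constants remain the appropriate tool [6,13].
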